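# On change-point tests for copulas when the marginal break times are chosen from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohmer's test for a change in the copula computes ranks separately between known marginal break times. We ask how many of these times may be chosen after looking at the data. For serially independent observations with a smooth copula, the Cramér–von Mises test withstands any choice of $o(\sqrt n/\log n)$ times. The underlying process and the Kolmogorov–Smirnov test withstand only $o(n^{1/3})$. If the components are examined one at a time, by arbitrary procedures, their threshold rises to $\sqrt n/\log n$. All these orders are sharp: beyond them, suitable choices make the tests reject a true hypothesis with probability tending to one.

*Keywords:* non-parametric tests, sequential empirical copula process, post-selection inference, Bahadur–Kiefer remainder

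## 1. Introduction

Consider independent random vectors $X_1,\dots,X_n$ in $\mathbb R^d$, $d\ge2$, with continuous marginal cumulative distribution functions (m.c.d.f.s) $F_{ij}$. By Sklar (1959), the dependence within $X_i$ is described by its copula, which is the c.d.f. of $U_i=(F_{i1}(X_{i1}),\dots,F_{id}(X_{id}))$. The hypothesis of interest is
$$H_{0,c}:\quad X_1,\dots,X_n\text{ have a common copula }C.$$

Bücher et al. (2014) test $H_{0,c}$ under constant m.c.d.f.s. Rohmer (2016) allows a fixed number of known marginal breaks, as do Bücher et al. (2017) for extreme-value copulas. Huang and Song (2026) filter out parametric dynamics and assume constant innovation margins.

In applications, break times are often read from the data. Rohmer's limit process does not depend on them, which suggests that such a choice is harmless. For boundedly many times, this follows from Proposition 3.3 of Bücher et al. (2014). For a growing number $p$, one could add up, segment by segment, bounds on the remainder in Stute's representation (Stute, 1984; Segers, 2012; Bücher and Pakzad, 2024). That approach stops at $p=o(n^{1/3}/\log n)$, whatever the statistic and the way of choosing.

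We determine the exact thresholds for $p$, and find that they depend on both.

| | Arbitrary choice | One margin at a time |
|---|---|---|
| Cramér–von Mises test | $\sqrt n/\log n$ | $\sqrt n/\log n$ |
| Process, Kolmogorov–Smirnov test | $n^{1/3}$ | $\sqrt n/\log n$ |

The tests are not modified. As in Berk et al. (2013), the guarantees do not require knowing the selection algorithm, unlike the conditional tests for changes in mean of Jewell et al. (2022).

Section 2 treats arbitrary choices, and Section 3 treats choices made one margin at a time. Section 4 shows that the thresholds are sharp, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2. Break detection in the copula when the break times are chosen from the data

We assume $H_{0,c}$ throughout, and the $F_{ij}$ may depend on $n$. We write $a\lesssim b$ for $a\le Kb$, where $K$ denotes constants depending only on $C$. "With high probability" (w.h.p.) means with probability tending to one. Put $v(x)=x(1-x)$.

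A *segment* is a set $I\subset\{1,\dots,n\}$ of consecutive integers. For $i\in I$, let $\hat U^I_i$ be the vector of componentwise ranks of $X_i$ within $I$, divided by $|I|$. Let $C_I$ be the empirical c.d.f. of these vectors.

For $m\subset\{1,\dots,n-1\}$, let $\mathcal I_m(k,l)$ be the family of segments obtained by cutting $\{k+1,\dots,l\}$ after each element of $m$. Given functions $A_I$ on $[0,1]^d$, set, with $k=\lfloor ns\rfloor$,
$$\mathcal D_m[A](s,u)=\frac1{\sqrt n}\Big\{\frac{n-k}n\sum_{I\in\mathcal I_m(0,k)}A_I(u)-\frac kn\sum_{I\in\mathcal I_m(k,n)}A_I(u)\Big\}.$$
Rohmer's process is $\mathbb D_{n,m}=\mathcal D_m[T]$, where $T_I=|I|(C_I-C)$; the unknown $C$ cancels. Define
$$C_{1:n,m}=\frac1n\sum_{I\in\mathcal I_m(0,n)}|I|\,C_I,\qquad \|f\|_m^2=\sup_s\int f(s,u)^2\,dC_{1:n,m}(u).$$
His Cramér–von Mises statistic is $S_{n,m}=\|\mathbb D_{n,m}\|_m^2$. Its Kolmogorov–Smirnov counterpart is $S^\infty_{n,m}=\|\mathbb D_{n,m}\|_\infty$.

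We use Conditions 2.1 and 4.1 of Segers (2012), which hold for instance for nonsingular Gaussian copulas (Bücher and Pakzad, 2024, Example 2.6).

**Condition 2.1.** Each $\dot C_j=\partial C/\partial u_j$ exists and is continuous where $0<u_j<1$. Each second derivative $\ddot C_{jk}$ exists and is continuous where $0<u_j,u_k<1$, and $|\ddot C_{jk}(u)|\lesssim\min\{1/v(u_j),1/v(u_k)\}$.

Let
$$\psi_u(x)=\mathbf 1(x\le u)-C(u)-\sum_j\dot C_j(u)\{\mathbf 1(x_j\le u_j)-u_j\},$$
with $\dot C_j(u)=0$ if $u_j\in\{0,1\}$. Put $L_I(u)=\sum_{i\in I}\psi_u(U_i)$. The process $\tilde{\mathbb D}_n=\mathcal D_m[L]$ does not depend on $m$.

The set $m$ need not contain the true breaks. Let $\mu(m)$ be the least number of observations that must be discarded for the m.c.d.f.s to be constant on every segment of $\mathcal I_m(0,n)$. For an integer $p=p_n\ge1$, put
$$\rho_n=p\,n^{-1/2}\log n+(p/n)^{1/4}(\log n)^{3/4}.$$

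**Proposition 2.1.** *Assume Condition 2.1 and $p\le\sqrt n$. W.h.p., the following hold simultaneously for all $m$ with $|m|\le p$:*

*(a) $\|\mathbb D_{n,m}-\tilde{\mathbb D}_n\|_m\lesssim\rho_n+\mu(m)/\sqrt n$;*

*(b) $\|\mathbb D_{n,m}-\tilde{\mathbb D}_n\|_\infty\lesssim(p^3/n)^{1/4}+\mu(m)/\sqrt n$, provided $p\ge(\log n)^3$.*

A *rule of size $p$* is a set $\hat m$ of at most $p$ times, computed from the data and possibly from an independent randomization. It is *admissible* if $\mu(\hat m)=o_P(\sqrt{n/\log n})$. Spurious breaks never harm admissibility, and under constant margins every rule is admissible.

Critical values come from the segmentwise multiplier scheme of Rohmer (2016). Put $h_I=\min(|I|^{-1/2},1/2)$. Let $\dot C_{j,I}(u)$ be the difference quotient of $C_I$ in coordinate $j$ between $\max(u_j-h_I,0)$ and $\min(u_j+h_I,1)$. Set
$$\hat\psi_{I,i}(u)=\mathbf 1(\hat U_i^I\le u)-C_I(u)-\sum_j\dot C_{j,I}(u)\Big\{\mathbf 1(\hat U^I_{ij}\le u_j)-\frac{\lfloor|I|u_j\rfloor}{|I|}\Big\}.$$
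Take i.i.d. standard normal multipliers $\xi_i^{(\beta)}$, $\beta=1,\dots,B$, independent of everything else. Applying $\mathcal D_m$ to $\sum_{i\in I}\xi^{(\beta)}_i\hat\psi_{I,i}(u)$ defines $\check{\mathbb D}^{(\beta)}_{n,m}$, and hence replicates of both statistics. Applying it to $\sum_{i\in I}\xi_i^{(\beta)}\psi_u(U_i)$ defines $\tilde{\mathbb D}_n^{(\beta)}$.

The sequential multiplier central limit theorem (Holmes et al., 2013; see Rohmer, 2016, Appendix A) gives
$$(\tilde{\mathbb D}_n,\tilde{\mathbb D}_n^{(1)},\dots,\tilde{\mathbb D}_n^{(B)})\leadsto(\mathbb D_C,\mathbb D_C^{(1)},\dots,\mathbb D_C^{(B)})\tag{1}$$
in $\ell^\infty([0,1]^{d+1})^{B+1}$. The limits are independent copies of a centred Gaussian process with continuous paths.

**Proposition 2.2.** *Under Condition 2.1, for every admissible rule of size $p\le\sqrt n$, both $\|C_{1:n,\hat m}-C\|_\infty$ and $\|\check{\mathbb D}^{(\beta)}_{n,\hat m}-\tilde{\mathbb D}_n^{(\beta)}\|_\infty$ tend to zero in probability.*

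Call a test *valid* if its statistic and replicates converge jointly to independent copies of the limit obtained without breaks. When that limit has a continuous law, the test attains its nominal level as $n\to\infty$ and then $B\to\infty$.

**Corollary 2.1.** *Assume Condition 2.1, and let $\hat m$ be an admissible rule of size $p$. If $p=o(\sqrt n/\log n)$, the test based on $S_{n,\hat m}$ is valid. If $p=o(n^{1/3})$, then $\mathbb D_{n,\hat m}\leadsto\mathbb D_C$ and the test based on $S^\infty_{n,\hat m}$ is valid.*

This follows from (1) and the two propositions, after increasing $p$ to $\lceil\log^3n\rceil$ if necessary. For $S_{n,\hat m}$, one also uses that $(f,F)\mapsto\sup_s\int f(s,\cdot)^2dF$ is continuous at $(f,C)$ when $f$ is continuous.

## 3. Break detection in the copula when the margins are examined one at a time

A rule of size $p$ is *marginwise* if it has the following form, given its randomization. For $j=1,\dots,d$, a set $\hat m_j$ of at most $p$ times is computed from $X_{1j},\dots,X_{nj}$ and $\hat m_1,\dots,\hat m_{j-1}$. Then $\hat m$ is computed from $\hat m_1,\dots,\hat m_d$ alone. For example, one may run any univariate change-point algorithm on each component and merge the results.

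**Condition 3.1.** $C$ has a positive, continuously differentiable density $c$ on $(0,1)^d$. For some $\kappa\ge1$ and all $j$, $|\partial_j\log c(u)|\le\kappa/v(u_j)$.

Appendix B shows that this implies Condition 2.1. It also shows that it holds for the Clayton and Gumbel–Hougaard copulas of Rohmer's simulations.

**Proposition 3.1.** *Under Condition 3.1, every marginwise rule of size $p\le\sqrt n$ satisfies, w.h.p.,*
$$\|\mathbb D_{n,\hat m}-\tilde{\mathbb D}_n\|_\infty\lesssim\rho_n+\mu(\hat m)/\sqrt n.$$

**Corollary 3.1.** *Under Condition 3.1, for every admissible marginwise rule of size $o(\sqrt n/\log n)$, we have $\mathbb D_{n,\hat m}\leadsto\mathbb D_C$ and both tests are valid.*

## 4. Rules that invalidate the tests

In this section the observations are i.i.d., so all rules are admissible. We assume Condition 2.1.

**Proposition 4.1.** *Let $p\to\infty$ with $p\le\sqrt n$. There are a point $u$, a constant $\gamma>0$ and a rank-based rule of size $p$ such that, w.h.p.,*
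$$\mathbb D_{n,\hat m}(\tfrac12,u)\ge\tilde{\mathbb D}_n(\tfrac12,u)+\gamma\,(p^3/n)^{1/4}.$$

**Proposition 4.2.** *Let $p\le\sqrt n$ with $\liminf p\,n^{-1/2}\log n>0$. There are a continuous function $\Gamma\not\equiv0$, a constant $\gamma>0$ and a rule of size $p$ such that, uniformly in $u$,*
$$\mathbb D_{n,\hat m}(\tfrac12,u)=\tilde{\mathbb D}_n(\tfrac12,u)+\frac{p\log n}{\sqrt n}\{\gamma\,\Gamma(u)+o_P(1)\}.$$
*Unless $C$ is the independence copula, the rule looks at only one component.*

A rule of size $p$ is also a rule of any larger size, and by Proposition 2.2 the replicates remain bounded in probability for the rules above. Arguing along subsequences, we obtain the following.

**Corollary 4.1.**

*(a) $\mathbb D_{n,\hat m}\leadsto\mathbb D_C$ for all rules of size $p$ if and only if $p=o(n^{1/3})$. If $p/n^{1/3}\to\infty$, some rule makes the Kolmogorov–Smirnov test reject w.h.p.*

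*(b) If $C$ has full support and $p\,n^{-1/2}\log n\to\infty$, some rule makes the Cramér–von Mises test reject w.h.p.*

*(c) Assume Condition 3.1 and that $C$ is not the independence copula. Then $\mathbb D_{n,\hat m}\leadsto\mathbb D_C$ for all marginwise rules of size $p$ if and only if $p=o(\sqrt n/\log n)$. If $p\,n^{-1/2}\log n\to\infty$, some marginwise rule makes both tests reject w.h.p.*

## 5. Discussion

### 5.1 The intermediate range

For $n^{1/3}\ll p\ll\sqrt n/\log n$, the rule of Proposition 4.1 sends $\|\mathbb D_{n,\hat m}\|_\infty$ to infinity, while $S_{n,\hat m}$ keeps its usual limit. Rohmer's test therefore remains valid after the weak convergence used to justify it has failed.

That rule only decides which points of a fixed grid to retain. Thus even pruning a list of candidate breaks can be harmful when it uses the joint ranks. Under Condition 3.1, no marginwise rule can find such a harmful choice.

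### 5.2 Limitations

The rules of Section 4 are worst cases, and that of Proposition 4.2 uses the law of the data. The results are asymptotic, and no simulations are reported. Three cases remain open: serially dependent data, Proposition 3.1 for Gaussian copulas with nonzero correlation, and the exact marginwise threshold under independence.

## Appendix A. Proofs of Propositions 2.1 and 2.2

### A.1 Preliminaries

**Reduction to the $U_i$.** Suppose that a segment $I$ contains $\mu_I$ of the discarded observations. The $X_{ij}$ and the $U_{ij}$ order the retained indices in the same way. The two versions of the set $\{i:\hat U^I_{ij}\le u_j\}$ therefore differ in at most $2\mu_I$ indices, and those of $T_I$ differ by at most $2d\mu_I$. This accounts for the terms $\mu(m)/\sqrt n$. From now on, ranks are those of the $U_i$.

**The remainder on one segment.** Put $R_I=T_I-L_I$. Let $\hat u_{I,j}$ be the $\lfloor|I|u_j\rfloor$-th smallest of the $U_{ij}$, $i\in I$, or $0$ if this index is $0$. With $u_{-j}$ denoting $u$ without its $j$th coordinate, define
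$$a_{ij}=\mathbf 1(U_{ij}\le\hat u_{I,j})-\mathbf 1(U_{ij}\le u_j),\qquad Z_{I,j}=\sum_{i\in I}\{\mathbf 1(U_{ij}\le u_j)-u_j\},$$
$$\zeta_{ij}=\mathbf 1(U_{i,-j}\le u_{-j})-\dot C_j(u),\qquad\eta_{ij}=\mathbf 1(U_{i,-j}\le u_{-j})-\dot C_j(U_{ij},u_{-j}).$$
The $a_{ij}$, $i\in I$, have a common sign, and
$$\sum_{i\in I}a_{ij}=\lfloor|I|u_j\rfloor-|I|u_j-Z_{I,j}.\tag{2}$$
Expand $\mathbf 1(\hat U_i^I\le u)=\prod_j\{\mathbf 1(U_{ij}\le u_j)+a_{ij}\}$ and use (2). This gives
$$\Big|R_I-\sum_j\sum_{i\in I}a_{ij}\zeta_{ij}\Big|+\Big|R_I-\sum_j\sum_{i\in I}a_{ij}\eta_{ij}\Big|\lesssim Q_I,\tag{3}$$
where
$$Q_I=1+\sum_{j<k}\sum_{i\in I}|a_{ij}a_{ik}|+\sum_j\sum_{i\in I}|a_{ij}|\,|\zeta_{ij}-\eta_{ij}|.$$
Condition 2.1 implies (Segers, 2012, Lemma 4.3)
$$|\dot C_j(u)-\dot C_j(u')|\lesssim\|u-u'\|_1/\min\{v(u_j),v(u_j')\}.\tag{4}$$

**Lemma A1.** *For every segment $I$, every $u\in(0,1)^d$ and every $t\ge1$, $P\{Q_I(u)>Kt\}\le Ke^{-t}$.*

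*Proof.* Put $\ell=|I|$, $v_j=v(u_j)$ and $w_j=K(\sqrt{v_jt/\ell}+t/\ell)$. Apply Bernstein's inequality to the numbers of $U_{ij}$ below $u_j$ and below $u_j\pm w_j$. Outside probability $Ke^{-t}$, we get $\sum_i|a_{ij}|\le\ell w_j$ and $|\hat u_{I,j}-u_j|\le w_j$ for all $j$.

If $w_j>v_j/2$, then $\ell w_j\lesssim t$, which bounds every sum in $Q_I$ involving $j$.

Otherwise $w_j\lesssim\sqrt{v_jt/\ell}$, and $v\ge v_j/2$ on the window $[u_j-w_j,u_j+w_j]$. By (4),
$$\sum_i|a_{ij}||\zeta_{ij}-\eta_{ij}|\lesssim\ell w_j^2/v_j\lesssim t.$$
If $j$ and $k$ are both of this second kind, the density of $(U_{ij},U_{ik})$ is $\lesssim(v_jv_k)^{-1/2}$ on the product of their windows. The number of observations there is binomial with mean $\lesssim t$. It is thus $\lesssim t$ outside probability $e^{-t}$, and it bounds $\sum_i|a_{ij}a_{ik}|$. ∎

**A good event.** Let $G=\{1/n,\dots,(n-1)/n\}^d$. Let $\Omega$ be the event that $Q_I(u)\le K\log n$ for all $I$ and $u\in G$, and that
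$$\big|\#\{i\in I:U_i\in A\}-|I|\,C(A)\big|\le K\{\sqrt{|I|\,C(A)\log n}+\log n\}\tag{5}$$
for all segments $I$ and all boxes $A$. Then $P(\Omega)\to1$. This follows from Lemma A1, Bernstein's inequality and a union bound, after enclosing each box between two boxes with corners in $n^{-1}\mathbb Z^d$.

Let $\Omega_j\supset\Omega$ require only (5), and only for boxes that constrain coordinate $j$ alone. It is determined by $U_{\cdot j}=(U_{1j},\dots,U_{nj})$. The interval between $u_j$ and $\hat u_{I,j}$ contains $\sum_i|a_{ij}|\le|Z_{I,j}|+1$ observations. Hence, on $\Omega_j$,
$$|I|\,|\hat u_{I,j}-u_j|\lesssim|Z_{I,j}|+\log n.\tag{6}$$
With $w_I=K\{\sqrt{v(u_j)\log n/|I|}+\log n/|I|\}$, it follows that
$$\max\Big\{|\hat u_{I,j}-u_j|,\ \frac1{|I|}\sum_{i\in I}|a_{ij}|\Big\}\le\min(1,w_I)\lesssim\sqrt{\frac{\log n}{|I|}}.\tag{7}$$

**Discretization.** Let $u'$ be a point of $G$ nearest to $u$. Then $|T_I(u)-T_I(u')|\le2d$.

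On $\Omega$ we also have $|L_I(u)-L_I(u')|\lesssim\log n$. Indeed, by (5) it suffices to bound $|\dot C_j(u)-\dot C_j(u')|\,|Z_{I,j}(u'_j)|$. Its second factor is $\lesssim\sqrt{nv(u_j')\log n}+\log n$. Its first factor is at most $1$, and by (4) it is $\lesssim1/\{nv(u'_j)\}$ when $nv(u_j')\ge2$.

Since $L_I$ is additive in $I$, on $\Omega$ we obtain
$$\sqrt n\,(\mathbb D_{n,m}-\tilde{\mathbb D}_n)(s,u)=\sqrt n\,\mathcal D_m[R](s,u')+O(p+\log n).\tag{8}$$

A *family* will mean a collection $\mathcal I$ of at most $p+1$ disjoint segments. There are at most $n^{4p}$ families. Set
$$M_j(\mathcal I,u)=\sum_{I\in\mathcal I}\sum_{i\in I}a_{ij}\eta_{ij}.$$
By (3) and (8), up to an error $O(p\log n)$ it remains to bound the $M_j$ on $G$. Given $U_{\cdot j}$, the $a_{ij}$ are fixed, while the $\eta_{ij}$ are independent and centred, with range of length one. On $\Omega_j$, (7) gives
$$\sum_{I\in\mathcal I}\sum_{i\in I}a_{ij}^2\le D:=K\sqrt{np\log n}.\tag{9}$$
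Note that $p\log n+\sqrt{D\log n}\lesssim\sqrt n\,\rho_n$.

### A.2 Proof of Proposition 2.1(a)

Divide $[0,1]$ into $r=\lceil\sqrt n\rceil$ equal intervals $J_b$. For functions $f$ on $G$, put
$$\|f\|_{(j)}^2=r^{-1}\sum_b\max\{f(u)^2:u\in G,\ u_j\in J_b\}.$$
Each margin of $C_{1:n,m}$ gives an interval $J$ mass at most $|J|+(p+1)/n$. Since $p\le\sqrt n$, it follows that $\int f(u')^2dC_{1:n,m}(u)\lesssim\|f\|_{(j)}^2$.

Fix $\mathcal I$, and condition on $U_{\cdot j}$ in $\Omega_j$. The variable $N=\|M_j(\mathcal I,\cdot)\|_{(j)}$ is the supremum of $\sum_i\phi(a_{ij}\eta_{ij})$ over the linear forms
$$\phi(f)=r^{-1}\sum_b\gamma_bf(u^b),\qquad r^{-1}\sum_b\gamma_b^2\le1,\quad u^b\in G,\quad u^b_j\in J_b,$$
with rational $\gamma_b$. For $i\in I$, (7) shows that $a_{ij}(u^b)\ne0$ for only a fraction $\lesssim\sqrt{\log n/|I|}$ of the indices $b$. By Cauchy–Schwarz and (7) again,
$$\sum_{i\in I}\phi(a_{ij}\eta_{ij})^2\lesssim\sqrt{\frac{\log n}{|I|}}\;\frac1r\sum_b\gamma_b^2\sum_{i\in I}|a_{ij}(u^b)|\lesssim\log n.$$
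The sums $\sum_i\phi(a_{ij}\eta_{ij})$ thus have variances at most $\sigma^2=Kp\log n$. Hoeffding's inequality and (9) give $EN\le E\max_G|M_j|\lesssim\sqrt{D\log n}$.

We now use Theorem 1.1 of Klein and Rio (2005). It applies to a countable supremum $N$ of sums of centred $[-1,1]$-valued functions of independent variables. If these sums have variances at most $\sigma^2$, then
$$P(N\ge EN+x)\le\exp\{-x^2/(2\sigma^2+4EN+3x)\}.$$
Consequently $N\lesssim\sqrt{D\log n}+p\log n$ outside probability $n^{-5p}$. A union bound over the families and over $j$ concludes the proof. ∎

### A.3 Proof of Proposition 2.1(b)

Fix $j$ and $u\in G$, omit the index $j$, and put $\ell=n/p$. Below, $g$ and $h$ are powers of two not exceeding $n$. A dyadic segment has the form $\{bg+1,\dots,(b+1)g\}$.

Let $\omega(g)$ be the largest value of $\sum_J|Z_J|$ over at most $4p$ dyadic segments $J$ of length $g$. The number of choices of segments and signs is at most $\exp\{Kp\log(e\ell/g)\}$ if $g\le\ell$, and is always at most $3^{n/g}$. By Hoeffding's inequality, outside probability $O(n^{-d-1})$,
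$$\omega(g)\lesssim p\sqrt{g\log(e\ell/g)}\quad(g\le\ell),\qquad\omega(g)\lesssim\sqrt{n(n/g+\log n)}\quad(g>\ell).$$
As $p\ge\log^3n$, these bounds imply
$$\omega(g)\lesssim\sqrt{np}\,(g/\ell)^{1/3}\ \text{ for all }g,\qquad\sum_g\omega(g)\lesssim\sqrt{np}.\tag{10}$$
Condition on $U_{\cdot j}$, assuming (10) and $\Omega_j$.

A segment $I$ is the disjoint union of its maximal dyadic subsegments, of which there are at most two of each length. Let $I^h$ be the union of those of length at least $h$. It is a segment or is empty, and $|I\setminus I^h|<2h$. Write $a^I$ for the vector $(a_{ij})_{i\in I}$ extended by zeros, and put $a(\mathcal I)=\sum_{I\in\mathcal I}a^I$.

On $I^h$, the entries of $a^I-a^{I^h}$ belong to $\{0,\pm1\}$ and have a common sign. By (2),
$$\|a^I-a^{I^h}\|_2^2\le1+|Z_{I\setminus I^h}|+2\sum_{i\in I\setminus I^h}|a_i^I|.$$
By (5) and (6), the last sum is $\lesssim\min(1,h/|I|)\,|Z_I|+\log n$. Put $\mathcal I^h=\{I^h:I\in\mathcal I\}$. Summing over $\mathcal I$ and using (10), we get
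$$\|a(\mathcal I)-a(\mathcal I^h)\|_2^2\lesssim p\log n+\sum_g\min(1,h/g)\,\omega(g)\lesssim\sqrt{np}\,(h/\ell)^{1/3}.$$
The term $p\log n$ is absorbed because $\ell\ge\sqrt n$. By (2) and (10), every family also satisfies $\|a(\mathcal I)\|_2^2\lesssim\sqrt{np}$.

For $h\le\ell$, there are at most $\exp\{Kp\log(e\ell/h)\}$ possible families $\mathcal I^h$, and $\mathcal I^h$ determines $\mathcal I^{2h}$. Let $h_0$ be the largest power of two not exceeding $\ell$, and write
$$M_j(\mathcal I,u)=\langle a(\mathcal I^{h_0}),\eta\rangle+\sum_{h<h_0}\langle a(\mathcal I^h)-a(\mathcal I^{2h}),\eta\rangle.$$
Apply Hoeffding's inequality and a union bound at each scale. Outside probability $Ke^{-p}\log n$,
$$\max_{\mathcal I}|M_j(\mathcal I,u)|\lesssim(np)^{1/4}\sum_{h\le h_0}(h/\ell)^{1/6}\sqrt{p\log(e\ell/h)}\lesssim n^{1/4}p^{3/4}.$$
Take a union bound over $j$ and $G$. Since $p\log n\lesssim n^{1/4}p^{3/4}$, the result follows. ∎

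### A.4 Proof of Proposition 2.2

Work on $\Omega$. By (5) and (7), $|T_I|\lesssim\sqrt{|I|\log n}$. Hence $\|C_{1:n,\hat m}-C\|_\infty\lesssim\{D+\mu(\hat m)\}/n$, which proves the first claim.

For the second, we show that, uniformly in $u$ and in the families $\mathcal I$ entering $\mathcal D_{\hat m}$,
$$\sum_{I\in\mathcal I}\sum_{i\in I}\{\hat\psi_{I,i}(u)-\psi_u(U_i)\}^2\lesssim n^{15/16}+\mu(\hat m)^2.\tag{11}$$
Note that $0\le\dot C_{j,I}\le3$. Passing from the ranks of the $X_i$ to those of the $U_i$ alters $O(\mu_I)$ indicators. It changes $C_I$ by $O(\mu_I/|I|)$ and $\dot C_{j,I}$ by $O(\mu_I/\sqrt{|I|})$. This contributes $\lesssim\sum_I\mu_I^2\le\mu(\hat m)^2$.

With the ranks of the $U_i$, the errors in the indicators and in their centrings contribute $\lesssim D$. The $j$th derivative contributes
$$\lesssim\sum_I\{|I|v(u_j)+1\}\{\dot C_{j,I}(u)-\dot C_j(u)\}^2.$$
This is $\lesssim n^{15/16}$ if $v(u_j)<n^{-1/16}$. Segments shorter than $n^{1/4}$ contribute $\lesssim n^{3/4}$ to it.

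In the remaining case, $2\sqrt{|I|}\,\dot C_{j,I}(u)$ counts the observations in a box $A=J\times[0,\hat u_{I,-j}]$. The interval $J$ contains $2\sqrt{|I|}+O(1)$ of the $U_{ij}$. With $\epsilon=n^{-1/16}\sqrt{\log n}$, (5) gives $|I||J|=2\sqrt{|I|}\{1+O(\epsilon)\}$, while (4) and (7) give $C(A)=|J|\{\dot C_j(u)+O(\epsilon)\}$. Applying (5) to $A$ yields $|\dot C_{j,I}(u)-\dot C_j(u)|\lesssim\epsilon$. This proves (11).

Given the data and $\hat m$, the process $\sqrt n(\check{\mathbb D}^{(\beta)}_{n,\hat m}-\tilde{\mathbb D}_n^{(\beta)})$ is a linear form in the multipliers. Its coefficient vector is determined by:

- the integer $\lfloor ns\rfloor$;
- the position of each $u_j$ among $O(n^2)$ jump points;
- the numbers $u_j$, $C(u)$ and $\dot C_j(u)$ in $[0,1]$, on which it depends in an $O(n)$-Lipschitz way.

These vectors therefore admit a $1/n$-net of polynomial size for the maximum norm. By the Gaussian maximal inequality and (11), the conditional expectation of $\|\check{\mathbb D}^{(\beta)}_{n,\hat m}-\tilde{\mathbb D}_n^{(\beta)}\|_\infty$ is
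$$\lesssim\big[\{n^{15/16}+\mu(\hat m)^2\}\,n^{-1}\log n\big]^{1/2}=o_P(1).\qquad∎$$

## Appendix B. Proof of Proposition 3.1

### B.1 On Condition 3.1

Under this condition, $c$ changes by at most a constant factor when $u_j$ moves by at most $v(u_j)/2$. Dominated convergence then gives the existence and continuity of the derivatives in Condition 2.1, with $|\ddot C_{jj}|\le\kappa/v(u_j)$. For $j\ne k$, we have $0\le\ddot C_{jk}\le c_{jk}(u_j,u_k)$, where $c_{jk}$ is the bivariate density. This density has the same constant-factor property and integrates to one in $u_j$, so it is $\lesssim1/v(u_j)$. By symmetry, Condition 2.1 holds.

For the Clayton copula with $\theta>0$,
$$\partial_j\log c=-\frac{\theta+1}{u_j}+\frac{(d\theta+1)u_j^{-\theta-1}}{\sum_ku_k^{-\theta}-d+1},$$
which is $O(1/u_j)$.

For the Gumbel–Hougaard copula with $\theta\ge1$, put $t_j=-\log u_j$ and $r=(\sum_jt_j^\theta)^{1/\theta}$. Repeated differentiation gives
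$$c=e^{-r}r^{-d\theta}P_d(r)\prod_jt_j^{\theta-1}e^{t_j},$$
where $P_d$ is a polynomial of degree $d$ with nonnegative coefficients. Since $0\le\partial r/\partial t_j\le1$ and $r\ge t_j\ge1-u_j$, we get $|\partial_j\log c|\lesssim(1+1/t_j)/u_j\lesssim1/v(u_j)$.

### B.2 Concentration on product events

Each outcome of a marginwise rule is a product event. This is the rectangle property of communication protocols (Kushilevitz and Nisan, 1997). Related entropy arguments are used by Russo and Zou (2015) for selection bias and by Hadar et al. (2019) for distributed estimation of correlations.

**Lemma B1.** *Let $V_1,\dots,V_N,Y_1,\dots,Y_N$ be independent. Let $\zeta_i=\zeta_i(Y_i)$ be centred, with range of length at most one. Let $a=a(V)$ satisfy $\|a\|_2^2\le D$ and $|a_i|\le\mathbf 1(V_i\in W_i)$ for fixed sets $W_i$, and put $\pi_i=P(V_i\in W_i)$. Then, for every event $\mathcal E=\{V\in A_1,\,Y\in A_2\}$ and all $t,\tau>0$,*
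$$P\Big(\mathcal E\cap\Big\{\langle a,\zeta\rangle>\sqrt{Dt}+2\tau+\sum_i\pi_i^2\Big\}\Big)\le e^{-t}P(\mathcal E)+e^{-\tau}.$$

*Proof.* Let $\mathcal F$ be the event on the left, and suppose that the bound fails. Let $\nu$ be the law of $(V,Y)$ given $\mathcal F$. Writing $\mathrm{KL}$ for relative entropy,
$$\tau>\log\frac1{P(\mathcal F)}=\mathrm{KL}(\nu\,|\,\nu_V\otimes\nu_Y)+\mathrm{KL}(\nu_V|P_V)+\mathrm{KL}(\nu_Y|P_Y).$$
The measures $\nu_V$ and $\nu_Y$ are carried by $A_1$ and $A_2$. The last two terms therefore add up to at least $\log\{1/P(\mathcal E)\}$. Thus
$$\mathrm{KL}(\nu\,|\,\nu_V\otimes\nu_Y)\le t,\qquad\mathrm{KL}(\nu\,|\,P_V\otimes\nu_Y)\le\tau,\qquad\mathrm{KL}(\nu_Y|P_Y)\le\tau.$$
We use twice the inequality $E_\nu f\le\mathrm{KL}(\nu|\nu')+\log E_{\nu'}e^f$.

Let $b_i=E_\nu(\zeta_i\mid Y_1,\dots,Y_{i-1})$. Under $\nu_V\otimes\nu_Y$, and given $V$, the $\zeta_i-b_i$ are martingale differences. By Hoeffding's lemma, $e^{\lambda\langle a,\zeta-b\rangle}$ has mean at most $e^{\lambda^2D/8}$ under this law. Hence
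$$E_\nu\langle a,\zeta-b\rangle\le\inf_{\lambda>0}(t/\lambda+\lambda D/8)\le\sqrt{Dt}.$$

Pinsker's inequality and the chain rule give $E_\nu\|b\|_2^2\le\tau/2$. Since $|b_i|\le1$ and $e^x\le1+2x$ on $[0,1]$, the variable $\exp\sum_i|b_i|\{\mathbf 1(V_i\in W_i)-2\pi_i\}$ has mean at most one under $P_V\otimes\nu_Y$. Hence
$$E_\nu\langle a,b\rangle\le\tau+2E_\nu\sum_i\pi_i|b_i|\le\tfrac32\tau+\sum_i\pi_i^2.$$
Adding the two bounds contradicts the definition of $\mathcal F$. ∎

### B.3 Proof of Proposition 3.1

Condition on the randomization of the rule. Almost surely, $X_{ij}$ is a function of $U_{ij}$. The values of $(\hat m_1,\dots,\hat m_d)$ thus partition the sample space into at most $n^{dp}$ events $\mathcal E$. Each is a product event in $U_{\cdot1},\dots,U_{\cdot d}$, and $\hat m$ is constant on it.

Fix $\mathcal E$, $j$, $u\in G$, and one of the at most $2n$ families entering $\mathcal D_{\hat m}$ on $\mathcal E$. By (3), we may work with $M^*=\sum_I\sum_{i\in I}a_{ij}\zeta_{ij}$ instead of $M_j$. Put $t=(d+2)\log n$ and $\tau=(dp+d+2)\log n$. We claim that
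$$P\big(\mathcal E\cap\Omega_j\cap\{|M^*|>\sqrt{Dt}+K\tau\}\big)\le2e^{-t}P(\mathcal E)+4e^{-\tau}.\tag{12}$$
Summed over all the choices just made, the right-hand side is $O(1/n)$. The proposition therefore follows from (12) and (8).

To prove (12), write $V_i=U_{ij}$, $Y_i=U_{i,-j}$ and $v=v(u_j)$. On $\Omega_j$, a segment with $|I|v\le\log n$ contributes $O(\log n)$ by (7), so we discard all such segments. The others satisfy $|I|w_I^2\lesssim v\log n$. Put $W_i=[u_j-w_I,u_j+w_I]$ if $i$ belongs to a retained segment $I$, and $W_i=\emptyset$ otherwise.

We next extract a subsample in which $V_i$ and $Y_i$ are independent. Let $\vartheta(x)=(1-2\kappa|x-u_j|/v)_+$. Listing coordinate $j$ first, Condition 3.1 gives $c(x,y)\ge\vartheta(x)c(u_j,y)$. Mark each observation independently with probability
$$\vartheta(V_i)\,c(u_j,Y_i)/c(V_i,Y_i).$$
Given $V_i$, the probability of a mark is $\vartheta(V_i)$, and its unconditional probability is $v/(2\kappa)$. Given a mark, $V_i$ and $Y_i$ are independent, with densities $2\kappa\vartheta/v$ and $c(u_j,\cdot)$. In particular, $\zeta_{ij}$ is then centred, and $\pi_i=P(V_i\in W_i\mid\text{mark})\le4\kappa w_I/v$.

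Consider
$$N_1=\sum_{i\text{ unmarked}}\mathbf 1(V_i\in W_i),\qquad N_2=\sum_{i\text{ marked}}\pi_i^2.$$
Both are sums of independent $[0,1]$-valued variables, with means $\lesssim\sum_I|I|w_I^2/v\lesssim p\log n$. Each is therefore at most $K\tau$ outside probability $e^{-\tau}$. On $\Omega_j$, the unmarked observations contribute at most $N_1$ to $|M^*|$.

Finally, condition on the marks and on all unmarked observations. The section of $\mathcal E$ is a product event in the marked $V_i$ and the marked $Y_i$. By (7) and (9), the coefficients $a_{ij}\mathbf 1_{\Omega_j}$ of the retained segments satisfy the assumptions of Lemma B1. Applying the lemma to $\pm\zeta$ and integrating gives (12). ∎

## Appendix C. Proofs of Propositions 4.1 and 4.2

### C.1 Proof of Proposition 4.1

The function $x\mapsto\dot C_1(\frac12,x,\dots,x)$ passes continuously from $0$ to $1$. We can thus choose $u\in(0,1)^d$ with $0<\dot C_1(u)<1$.

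Let $N=\lfloor p/2\rfloor$, $\ell=\lfloor n/(4N)\rfloor$ and $m^0=\{2\ell,4\ell,\dots,2N\ell\}$. For the $b$th segment $I$ of length $2\ell$, with halves $I'$ and $I''$, put
$$\Delta_b=T_{I'}(u)+T_{I''}(u)-T_I(u).$$
This is a rank statistic. The rule starts from $m^0$ and adds the midpoint of $I$ whenever $\Delta_b>0$. Then
$$\sqrt n\,(\mathbb D_{n,\hat m}-\mathbb D_{n,m^0})(\tfrac12,u)\ge\tfrac12\sum_{b\le N}(\Delta_b)_+.\tag{13}$$

We obtain the limit law of $\Delta_1$ in the manner of Kiefer (1967). Define $z_j'=-Z_{I',j}/\sqrt\ell$ and
$$\mathbb W_j'(x)=\ell^{-1/4}\sum_{i\in I'}\{\mathbf 1(U_{ij}\le u_j+x/\sqrt\ell)-\mathbf 1(U_{ij}\le u_j)\}\,\eta_{ij}.$$
Define $z_j''$ and $\mathbb W_j''$ likewise on $I''$.

On compact intervals, these processes are indexed by VC classes with envelopes $\ell^{1/4}\mathbf 1\{|U_{ij}-u_j|=O(\ell^{-1/2})\}$. They are asymptotically equicontinuous by Theorem 2.11.22 of van der Vaart and Wellner (1996). Covariances between different $\mathbb W$'s are $O(\ell^{-1/2})$, because the bivariate densities are locally bounded. Their covariances with the $z$'s are $O(\ell^{-1/4})$.

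By Lindeberg's theorem, the $\mathbb W$'s converge jointly to independent two-sided Brownian motions with variance parameters $\sigma_j^2=\dot C_j(u)\{1-\dot C_j(u)\}$. These are independent of the Gaussian limit of the $z$'s.

Put $\bar z_j=(z_j'+z''_j)/2$. The linear terms $L$ cancel in $\Delta_1$. Hence (3), Lemma A1 and the usual linearization of sample quantiles give
$$\ell^{-1/4}\Delta_1=\sum_j\{\mathbb W_j'(z_j')-\mathbb W_j'(\bar z_j)+\mathbb W_j''(z_j'')-\mathbb W_j''(\bar z_j)\}+o_P(1).$$
Given the limiting $z$'s, the limit is centred normal with variance $\sum_j\sigma_j^2|z_j'-z_j''|$, which is positive almost surely. So $P(\Delta_1>\ell^{1/4})$ stays bounded away from zero. As the $\Delta_b$ are i.i.d., the right-hand side of (13) is w.h.p. at least a positive multiple of $n^{1/4}p^{3/4}$.

Finally, (2), (3) and Lemma A1 give $|ER_I(u)|\lesssim1$ and $ER_I(u)^2\lesssim\sqrt{|I|}$. The segments of $m^0$ are independent, so
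$$\sqrt n\,(\mathbb D_{n,m^0}-\tilde{\mathbb D}_n)(\tfrac12,u)=O_P\{p+(np)^{1/4}\}=o_P(n^{1/4}p^{3/4}).\qquad∎$$

### C.2 Proof of Proposition 4.2

**A law with nonzero remainder.** Let $H$ be a law with density $f$ with respect to $C$, where $0<f\le2$. Denote its margins by $H_j$ and its copula by $C^H$. The function
$$\Gamma(u)=C^H(u)-C(u)-\int\psi_u\,dH$$
is continuous. We first choose $f$ so that $\Gamma\not\equiv0$.

If $C$ is the independence copula, take for $H$ a product law in which exactly the first two margins are non-uniform. Then
$$\Gamma(u)=-\{H_1(u_1)-u_1\}\{H_2(u_2)-u_2\}\,u_3\cdots u_d.$$

Otherwise, $C$ is not affine in each variable. We may thus assume that $\ddot C_{11}(u)\neq0$ at an interior point $u$. In $L^2[0,1]$, project $x\mapsto\mathbf 1(x\le u_1)$ on the span of $1$ and the continuous functions $x\mapsto P(U_{ik}\le u_k\mid U_{i1}=x)$, $k\ge2$. The residual $q$ is bounded and nonzero.

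Take $f(x)=1+\epsilon q(x_1)$ with $\epsilon>0$ small. Then $H_k(u_k)=u_k$ for $k\ge2$, while $H_1(u_1)=u_1+\epsilon\|q\|_2^2$. The point $x_\epsilon=H_1^{-1}(u_1)$ differs from $u_1$, and
$$\Gamma(u)=\int_{u_1}^{x_\epsilon}\{1+\epsilon q(x)\}\{\dot C_1(x,u_{-1})-\dot C_1(u)\}\,dx.$$
This is nonzero for small $\epsilon$, because $\dot C_1(\cdot,u_{-1})$ is strictly monotone near $u_1$. Fix such an $\epsilon$.

**The rule.** Let $\ell=\lfloor\frac18\log_2n\rfloor$, $N=\lfloor n/(2\ell)\rfloor$ and $\alpha=p/(4N)$. Divide $\{1,\dots,N\ell\}$ into $N$ cells of length $\ell$. Flag each cell $J$ independently with probability $\alpha\prod_{i\in J}f(U_i)$, which is at most $\alpha n^{1/8}\le1$ for large $n$.

Cut at both ends of every flagged cell, unless this requires more than $p$ cuts, in which case take $\hat m=\emptyset$. The number of flags is $(p/4)\{1+o_P(1)\}$, so this exception is negligible. When $f$ depends on one coordinate, the rule looks only at that component.

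**The flagged cells.** Given the flags, the cells are independent, and the flagged ones have law $H^{\otimes\ell}$. On a flagged cell, $E\|R_J/\ell-\Gamma\|_\infty\to0$ by the Glivenko–Cantelli theorem and bounded convergence. Therefore, uniformly in $u$,
$$\sum_{J\text{ flagged}}R_J(u)=(p\ell/4)\{\Gamma(u)+o_P(1)\}.\tag{14}$$

**The other segments.** Given the flags, the remaining segments in either half of the sample form a fixed family $\mathcal I$. Suppose first that their observations were i.i.d. from $C$, and fix $u\in G$.

Lemma A1 and independence give $\sum_IQ_I\lesssim p$. Hoeffding's inequality, with a union bound over signs, gives $\sum_I|Z_{I,j}|\lesssim\sqrt{np}$. Each of these bounds fails with probability at most $e^{-p}$. By (2) and the conditional Hoeffding inequality, we then have
$$|M_j(\mathcal I,u)|\lesssim(np)^{1/4}n^{1/12}\le n^{11/24}=o(p)$$
outside probability $2e^{-n^{1/6}}$. So the event $\mathcal A=\{\max_G|\sum_{I\in\mathcal I}R_I|>Kp\}$ has probability $P_0(\mathcal A)\le Kn^de^{-n^{1/6}}$ under the i.i.d. law $P_0$.

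In fact, an unflagged cell has law $(C^{\otimes\ell}-\alpha H^{\otimes\ell})/(1-\alpha)$. Its $\chi^2$-divergence from $C^{\otimes\ell}$ is at most $4\alpha^22^\ell$. The actual conditional law $P_1$ of the observations outside the flagged cells thus satisfies
$$\mathrm{KL}(P_1|P_0)\le4N\alpha^2n^{1/8}\lesssim n^{1/8}\log n.$$
It follows that, uniformly over the flags,
$$P_1(\mathcal A)\le\frac{\mathrm{KL}(P_1|P_0)+\log2}{\log\{1/P_0(\mathcal A)\}}\longrightarrow0.$$

The other segments therefore contribute $O_P(p)=o_P(p\log n)$. Combining this with (8), (14) and the continuity of $\Gamma$ proves the proposition, with $\gamma=1/(64\log2)$. ∎
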